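\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{a4}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{alg}{Algorithm}
\newenvironment{myproof}{\noindent{\it Proof:}}{\hfill$\Box$\medskip}
\DeclareMathOperator{\Fix}{Fix}
\def\seq#1{(#1_n)_{n\ge 0}}
\def\defpar{\stackrel{\mbox{\tiny def}}{=}}
\def\R{{\mathbb R}}
\def\T{{\cal T}}
\def\Hy#1{\mathbf{H}_{#1}}
\def\Sp#1{\mathbf{S}_{#1}}

\title{A note on strong convergence to common fixed points in Hadamard spaces
and uniformly convex spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Hilbert space, the CQ algorithm and the shrinking projection method converge
strongly to the nearest common fixed point of a coherent $\T$-class sequence
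\cite{chancelier}. We extend this theorem to all complete CAT(0) spaces, and to
complete CAT(1) spaces whose distances are less than $\pi/2$. Unlike earlier
geodesic versions, ours does not assume that half-spaces are convex. The tool is
an extension of the metric projection to arbitrary sets. We also give a
closed-form variant. In every complete uniformly convex geodesic space, and so in
every uniformly convex Banach space, smooth or not, we obtain an explicit
iteration which converges strongly to a common fixed point.
\end{abstract}

\section{Introduction}

Let $(X,d)$ be a complete metric space, let $R:X\to X$, and write $\Fix(R)$ for its
fixed point set. The mapping $R$ is nonexpansive when
\[
  d(Rx,Rz)\le d(x,z)
\]
for all $x,z\in X$, and quasi nonexpansive when this holds for $x\in X$ and
$z\in\Fix(R)$. Given $x_0\in X$ and mappings $\seq{T}$, we look for iterations which
converge strongly, that is for the metric, to a point of
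$F\defpar\bigcap_n\Fix(T_n)$, and if possible to the point $P_Fx_0$ of $F$ nearest to $x_0$.

When $X$ is a closed convex subset of a Hilbert space, two such iterations are the
Haugazeau or CQ algorithm \cite{haugazeau,solodov,bc,nakajo} and the shrinking
projection method \cite{ttk}. Building on Bauschke and Combettes \cite{bc},
Chancelier \cite[Theorem 6]{chancelier} proved that both converge to $P_Fx_0$ if
$F\ne\emptyset$ and $\seq{T}$ is a coherent $\T$-class sequence. It is also known that the
shrinking method needs only a closedness condition along norm convergent sequences
\cite{aisu,bcw}. Variants with memory \cite{bjr} and stochastic variants
\cite{madariaga} have been studied in Hilbert spaces.

These methods project $x_0$ onto an intersection of half-spaces. In other
spaces, a set such as $\{z: d(y,z)\le d(x,z)\}$ is usually not convex. The extensions
known to us deal with this as follows.
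\begin{itemize}
\item In geodesic spaces, Kimura \cite{kimura10} treats the real Hilbert ball and
  Kimura and Sat\^o \cite{kimurasato} treat the Hilbert sphere. For more general
  spaces the convexity of half-spaces is taken as a hypothesis \cite{kimura16}. It
  fails already for the product of a tree and a line (Remark \ref{rem:book}).
\item In Banach spaces, one may replace the distance by a Bregman distance
  \cite{mt05}, which changes the class of mappings. One may also project onto the
  closed convex hull of all approximate fixed points \cite{mt08}, which uses the
  values of the mapping on its whole domain at each step.
\item Halpern's iteration needs no half-spaces and converges in CAT(0) spaces
  \cite{saejung}. Its version for sequences of quasi nonexpansive mappings
  \cite{km} requires more than coherence, and excludes a sequence alternating
  between two different projections. In Banach spaces, its classical convergence
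  theorem assumes a uniformly G\^ateaux differentiable norm \cite{shioji}.
\end{itemize}

We show that convexity of half-spaces is not needed. It is enough that
\emph{two opposite half-spaces cover the space}. In Section \ref{sec:alg} we define
under this hypothesis a generalized projection onto an arbitrary nonempty set.
With it both algorithms make sense, and in a Hilbert space they are unchanged. We
add an explicit algorithm, whose steps use one value of $T_n$ and one point of a
geodesic. Our main result is Theorem \ref{main}, which contains
\cite[Theorem 6]{chancelier}. It is proved in Section \ref{sec:proof}.

In Section \ref{sec:ex} we verify its hypotheses for several classes of spaces and
mappings. In complete CAT(0) (Hadamard) spaces and in the CAT(1) spaces considered,
all the algorithms converge to $P_Fx_0$. In general uniformly convex spaces, the
shrinking method and its explicit version converge to a point of $F$, which need
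not be the nearest one (Remark \ref{rem:banach}).

Several ingredients are borrowed. Lemma \ref{lem:max} is the classical argument for
circumcenters and asymptotic centers \cite{bh,edelstein}. The summability estimates
are modelled on \cite{bc}, and the Cauchy argument on \cite{aisu,bcw}. The explicit
step resembles the averaging of quadratic lower bounds in \cite{dfr}. A Halpern
iteration with a different adaptive parameter, for one nonexpansive mapping of a
Hilbert space, is studied in \cite{hxdm}.

\section{The $\T$-class, the CQ algorithm and the shrinking projection method
in geodesic spaces}
\label{sec:alg}

Throughout, $X$ is a complete geodesic space, $x_0\in X$ is fixed, and
$\ell\in(0,+\infty]$ satisfies $d(x,y)<\ell$ for all $x,y\in X$. A \emph{gauge} is a continuous,
strictly increasing function $[0,\ell)\to[0,+\infty)$ which vanishes at $0$. We fix two
gauges $g$ and $\varphi$ with $g(r)\to+\infty$ as $r\to\ell$, and put $g(\ell)=+\infty$. For
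$x,y\in X$ let
\begin{equation}
  H(x,y)\defpar\{z\in X \;:\; g(d(y,z))+\varphi(d(x,y))\le g(d(x,z))\}.
\end{equation}
In particular $H(x,x)=X$. By the \emph{Hilbert case} we mean that $X$ is a closed convex
subset of a Hilbert space, $\ell=+\infty$ and $g(r)=\varphi(r)=r^2$. In that case
$H(x,y)=\{z\in X:\langle z-y,x-y\rangle\le0\}$.

\begin{defn}
The space $X$ has the \emph{covering property} for $(g,\varphi)$ if
\begin{equation}
  H(x,w)\cup H(y,w)=X
  \label{cov}
\end{equation}
whenever $w$ lies on a geodesic segment from $x$ to $y$.
\end{defn}

We assume this property in the rest of this section. If $m$ is a midpoint of $x$ and
$y$, it gives, for every $z\in X$,
\begin{equation}
  g(d(m,z))+\varphi\big(\tfrac12 d(x,y)\big)\le\max\{g(d(x,z)),g(d(y,z))\}.
  \label{mid}
\end{equation}
It follows that geodesics are unique. Otherwise, a midpoint of two distinct
corresponding points on two geodesics would be strictly closer than they are to
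both endpoints, against the triangle inequality. We write $[x,y]$ for the segment from
$x$ to $y$, and call a set convex if it contains the segments between its points.

\begin{lem}
\label{lem:max}
Let $C\subset X$ be closed and convex. Let $\Psi:C\to[-\infty,+\infty)$ be upper semicontinuous,
bounded above and finite at some point. Suppose that, for $x,y\in C$ and $w\in[x,y]$,
\begin{equation}
  \Psi(w)\ge\min\{\Psi(x)+\varphi(d(x,w)),\ \Psi(y)+\varphi(d(y,w))\}.
  \label{qc}
\end{equation}
Then $\Psi$ has a unique maximizer $p$, and
\begin{equation}
  \Psi(y)+\varphi(d(y,p))\le\Psi(p)\qquad\mbox{for all } y\in C.
  \label{growth}
\end{equation}
\end{lem}

\begin{myproof}
Let $(p_k)$ be a maximizing sequence. At the midpoint of $p_k$ and $p_l$,
\eqref{qc} gives
\[
  \varphi\big(\tfrac12d(p_k,p_l)\big)\le\sup\Psi-\min\{\Psi(p_k),\Psi(p_l)\}.
\]
So $(p_k)$ is a Cauchy sequence, and its limit $p$ is a maximizer by semicontinuity.
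Let $y\ne p$ and $w\in[p,y]$ with $w\ne p$, and apply \eqref{qc} with $x=p$. The first term of
the minimum exceeds $\Psi(p)\ge\Psi(w)$. Hence $\Psi(y)+\varphi(d(y,w))\le\Psi(p)$. Letting $w\to p$
gives \eqref{growth}, which implies uniqueness.
\end{myproof}

The covering property says that $x\mapsto c-g(d(x,z))$ satisfies \eqref{qc} for every
$z\in X$ and $c\in\R$. Moreover, \eqref{qc} is preserved by infima and by lower limits of
sequences of functions. We use this in two ways.

First, for a sequence $\seq{z}$ put $\rho(x)\defpar\limsup_n d(x,z_n)$. We call the sequence
\emph{bounded} if $\rho(x)<\ell$ for some $x$; for $\ell=+\infty$ this is the usual notion. Then
$\rho$ is $1$-Lipschitz and Lemma \ref{lem:max} applies to $\Psi=-g\circ\rho$. Thus $\rho$ has a
unique minimizer $a$, the \emph{asymptotic center} of the sequence, and
\begin{equation}
  \varphi(d(x,a))\le g(\rho(x))\qquad\mbox{for all }x\in X.
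  \label{center}
\end{equation}

Second, for any nonempty set $K\subset X$ put
\[
  \Phi_K(x)\defpar\inf_{z\in K}\big[g(d(x_0,z))-g(d(x,z))\big].
\]
This function is upper semicontinuous, vanishes at $x_0$, and is bounded above by
$g(d(x_0,K))$. So Lemma \ref{lem:max} applies to it.

\begin{defn}
The \emph{generalized projection} $\Pi(K)$ of $x_0$ is the maximizer of $\Phi_K$ over $X$.
Its \emph{value} is $v(K)\defpar\max_X\Phi_K$.
\end{defn}

The point $\Pi(K)$ need not belong to $K$. For $x\in X$ and $s\ge0$ let
\[
  A(x,s)\defpar\{z\in X\;:\;g(d(x,z))+s\le g(d(x_0,z))\}.
\]
Then $K\subset A(x,s)$ if and only if $\Phi_K(x)\ge s$. Hence $K\subset A(\Pi(K),v(K))$ and, by
\eqref{growth},
\begin{equation}
  K\subset A(x,s)\quad\Longrightarrow\quad s+\varphi(d(x,\Pi(K)))\le v(K).
  \label{key}
\end{equation}

\begin{lem}
\label{lem:proj}
Suppose that $\varphi=g$ and that $K$ is nonempty, closed and convex. Then
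$\Pi(K)=P_Kx_0$ and $v(K)=g(d(x_0,K))$. Consequently $A(\Pi(K),v(K))=H(x_0,P_Kx_0)$.
\end{lem}

\begin{myproof}
Apply Lemma \ref{lem:max} on $K$ to $\Psi=-g(d(\cdot,x_0))$. It gives a unique nearest point $p$,
and \eqref{growth} reads $\Phi_K(p)\ge g(d(x_0,p))$. Taking $z=p$ in the infimum gives
$\Phi_K(x)\le g(d(x_0,p))$ for every $x\in X$.
\end{myproof}

We now transfer the two notions of \cite{bc,chancelier} to this setting.

\begin{defn}
A mapping $T:X\to X$ is in the \emph{$\T$-class} if $\Fix(T)\subset H(x,Tx)$ for all $x\in X$.
\end{defn}

\begin{defn}
\label{def:coh}
A $\T$-class sequence $\seq{T}$ is \emph{coherent} if every bounded sequence $\seq{z}$ with
\begin{equation}
  \sum_{n\ge0}\varphi\big(\tfrac12d(z_n,z_{n+1})\big)<\infty
  \quad\mbox{and}\quad
  \sum_{n\ge0}\varphi(d(z_n,T_nz_n))<\infty
  \label{coh}
\end{equation}
has a subsequence whose asymptotic center is in $F$. It is \emph{coherent on
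convergent sequences} if every convergent sequence satisfying \eqref{coh} has its
limit in $F$.
\end{defn}

The first property implies the second. In the Hilbert case, the asymptotic center
of a weakly convergent sequence is its weak limit. Coherence in the sense of
\cite{bc,chancelier}, which asks that all weak cluster points be in $F$, therefore
implies coherence in our sense.

In the next two algorithms $H_n\defpar H(x_n,T_nx_n)$. More generally, $H_n$ may be any set
with $F\subset H_n\subset H(x_n,T_nx_n)$. Both algorithms stop if $K_{n+1}=\emptyset$.

\begin{alg}[CQ algorithm]
\label{alg:cq}
Let $s_0=0$ and, for $n\ge0$,
\[
  K_{n+1}=A(x_n,s_n)\cap H_n,\qquad x_{n+1}=\Pi(K_{n+1}),\qquad s_{n+1}=v(K_{n+1}).
\]
\end{alg}

\begin{alg}[Shrinking projection method]
\label{alg:shr}
Let $s_0=0$, $K_0=X$ and, for $n\ge0$,
\[
  K_{n+1}=K_n\cap H_n,\qquad x_{n+1}=\Pi(K_{n+1}),\qquad s_{n+1}=v(K_{n+1}).
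\]
\end{alg}

In the Hilbert case, Lemma \ref{lem:proj} and an induction show that these are exactly
Algorithms 1 and 3 of \cite{chancelier}. In general, computing $\Pi$ is a max-min problem
on $X$. The third algorithm avoids it.

\begin{alg}[Explicit algorithm]
\label{alg:exp}
Take $J_n=\{0\}$ for all $n$ (\emph{short form}) or $J_n=\{0,\dots,n\}$ for all $n$
(\emph{long form}). Let $s_0=0$ and, for $n\ge0$:
\begin{enumerate}
\item Put $y_n=T_nx_n$ and $\sigma_n=s_n+\varphi(d(x_n,y_n))$.
\item For $j\in J_n$, let $\tau_{n,j}$ be the least $\tau\in[0,d(y_n,x_j)]$ such that
\begin{equation}
  s_j+\varphi\big(d(y_n,x_j)-\tau\big)\le\sigma_n+\varphi(\tau).
  \label{tau}
\end{equation}
\item Choose $j\in J_n$ with the largest $\tau_{n,j}$. Let $x_{n+1}$ be the point of $[y_n,x_j]$ at
  distance $\tau_{n,j}$ from $y_n$, and put $s_{n+1}=\sigma_n+\varphi(\tau_{n,j})$.
\end{enumerate}
\end{alg}

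By induction $s_0\le\dots\le s_n\le\sigma_n$. So $\tau=d(y_n,x_j)$ satisfies \eqref{tau}, and the algorithm
is always defined. For $\varphi(r)=r^2$ and $D_n\defpar d(x_0,T_nx_n)$, the short form reads
\[
  \sigma_n=s_n+d(x_n,T_nx_n)^2,\qquad
  \alpha_n=\tfrac12\big(1-\sigma_n/D_n^2\big)^+,
\]
\[
  x_{n+1}=\alpha_nx_0\oplus(1-\alpha_n)T_nx_n,\qquad s_{n+1}=\sigma_n+\alpha_n^2D_n^2 .
\]
Here $\oplus$ denotes geodesic interpolation, $r^+=\max\{r,0\}$, and $\alpha_n=0$ if $D_n=0$.

\begin{thm}
\label{main}
Let $X$ have the covering property for $(g,\varphi)$, and let $\seq{T}$ be a $\T$-class sequence.
Assume one of the following:
\begin{itemize}
\item[$(a)$] $\varphi=g$, the sequence $\seq{T}$ is coherent, and $\seq{x}$ is produced by Algorithm
  \ref{alg:cq}, Algorithm \ref{alg:shr} or either form of Algorithm \ref{alg:exp};
\item[$(b)$] $\seq{T}$ is coherent on convergent sequences, and $\seq{x}$ is produced by Algorithm
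  \ref{alg:shr} or the long form of Algorithm \ref{alg:exp}.
\end{itemize}
If $F\ne\emptyset$, the algorithm does not stop and $\seq{x}$ converges strongly to a point
$\bar x\in F$ such that
\begin{equation}
  g(d(\bar x,z))+\varphi(d(x_0,\bar x))\le g(d(x_0,z))\qquad\mbox{for all }z\in F.
  \label{limit}
\end{equation}
In particular $\bar x=P_Fx_0$ whenever $\varphi=g$. If $F=\emptyset$, then either the algorithm stops
or $s_n\to+\infty$.
\end{thm}

The proof is given in Section \ref{sec:proof}. In the Hilbert case, part $(a)$ gives
\cite[Theorem 6]{chancelier}.

\begin{rem}
\label{rem:mid}
For $R:X\to X$, let $\widehat Rx$ be the midpoint of $[x,Rx]$. Then $\Fix(\widehat R)=\Fix(R)$, and
\eqref{mid} gives
\[
  \{z:d(Rx,z)\le d(x,z)\}\subset H(x,\widehat Rx).
\]
So $\widehat R$ is in the $\T$-class whenever $R$ is quasi nonexpansive. For such mappings $R_n$
and $T_n=\widehat{R_n}$ we may take $H_n=\{z:d(R_nx_n,z)\le d(x_n,z)\}$. If these sets are convex and
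$\varphi=g$, Algorithm \ref{alg:shr} is the usual geodesic shrinking projection method, by
Lemma \ref{lem:proj}.
\end{rem}

\begin{rem}
\label{rem:book}
One cannot replace $\Pi(K)$ by the projection of $x_0$ onto the closed convex hull of $K$.
Glue three Euclidean half-planes $\{(i,h,u):h\ge0,\ u\in\R\}$, $i=1,2,3$, along $h=0$. This
Hadamard space is the product of a tripod and a line. Take $g(r)=\varphi(r)=r^2$ and
$x_0=(1,1,0)$, and let every $T_n$ be constant with value $y=(1,0,1)$. This is a coherent
$\T$-class sequence.

The set $H(x_0,y)$ is given by $u\ge1+h$ for $i=1$ and by $u\ge1-h$ for $i=2,3$. It contains
$(2,4,-3)$ and $(3,4,-3)$, whose midpoint is $(1,0,-3)$. It also contains $(1,2,3)$. The
midpoint of these last two points is $x_0$, so the convexified algorithms never leave
$x_0$. The same points show that $\{z:d(y,z)\le d(x_0,z)\}$ is not convex.
\end{rem}

\section{Examples of spaces and of coherent sequences}
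\label{sec:ex}

We consider three classes of complete geodesic spaces. See \cite{bh} for CAT$(\kappa)$ spaces.

\begin{description}
\item[$\Sp1$] $X$ is a CAT(0) space. We take $\ell=+\infty$ and $g(r)=\varphi(r)=r^2$.
\item[$\Sp2$] $X$ is a CAT(1) space in which all distances are less than $\pi/2$. We take
  $\ell=\pi/2$ and $g(r)=\varphi(r)=-\log\cos r$.
\item[$\Sp3$] $X$ is uniformly convex. By this we mean that there are numbers
  $1\ge\eta_1\ge\eta_2\ge\dots$, all positive, such that
  \begin{equation}
    d(m,z)\le\max\{d(x,z),d(y,z)\}-\eta_k
    \label{uc}
  \end{equation}
  whenever $d(x,z)\le k$, $d(y,z)\le k$, $d(x,y)\ge1/k$ and $m$ is a midpoint of $x$ and $y$. We take
  $\ell=+\infty$ and
  \begin{equation}
    g(r)=\int_0^r\frac{du}{\eta_{\lceil u\rceil+1}},\qquad
    \varphi(r)=\int_0^re^{-u}\,\eta_{\lceil1/u\rceil}\,du .
    \label{gauges}
  \end{equation}
\end{description}

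A closed convex subset of a uniformly convex Banach space with modulus of convexity
$\delta$ satisfies $\Sp3$ with $\eta_k=\delta(k^{-2})/(2k)$. Indeed, the maximum $M$ in \eqref{uc} lies in
$[1/(2k),k]$, and $\|m-z\|\le M(1-\delta(k^{-2}))$.

We also consider four types of sequences. In the first two, $(R_i)_{i\in I}$ is a finite or
countable family of mappings of $X$ into itself, $i(n)\in I$, and $T_n=\widehat{R_{i(n)}}$.

\begin{description}
\item[$\Hy1$] Each $R_i$ is nonexpansive. For each $i$ there is $M_i$ such that $i$ occurs among any
  $M_i$ consecutive terms of $(i(n))$. Here $F=\bigcap_i\Fix(R_i)$.
\item[$\Hy2$] Each $R_i$ is continuous and quasi nonexpansive, and each $i$ occurs infinitely
  often. Again $F=\bigcap_i\Fix(R_i)$.
\item[$\Hy3$] $T_n=\widehat{S(t_n)}$, where $\{S(t):t\ge0\}$ is a semigroup of nonexpansive mappings with
  continuous orbits, $\liminf_nt_n=0<\limsup_nt_n$ and $t_{n+1}-t_n\to0$. Here
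  $F=\bigcap_{t\ge0}\Fix(S(t))$.
\item[$\Hy4$] $X$ satisfies $\Sp1$, and $f:X\to(-\infty,+\infty]$ is proper, convex and lower
  semicontinuous. The point $T_nx$ minimizes $f+d(x,\cdot)^2/(2\lambda_n)$, where $\lambda_n>0$ and
  $\sum_n\lambda_n^2=\infty$. Here $F$ is the set of minimizers of $f$.
\end{description}

\begin{thm}
\label{appl}
Let $X$ satisfy $\Sp1$, $\Sp2$ or $\Sp3$, let $\seq{T}$ satisfy one of $\Hy1$--$\Hy4$, and let
$F\ne\emptyset$. Then Algorithm \ref{alg:shr} and the long form of Algorithm \ref{alg:exp} converge
strongly to a point of $F$. In the cases $\Sp1$ and $\Sp2$ this point is $P_Fx_0$. In these two
cases, under $\Hy1$ or $\Hy4$, Algorithm \ref{alg:cq} and the short form of Algorithm
\ref{alg:exp} also converge strongly to $P_Fx_0$.
\end{thm}

\begin{myproof}
Propositions \ref{prop:cat} and \ref{prop:uc} below give the covering property, and
Proposition \ref{prop:coh} gives the coherence. Theorem \ref{main} then applies.
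\end{myproof}

\subsection{The cases $\Sp1$ and $\Sp2$}

\begin{prop}
\label{prop:cat}
The covering property holds in the cases $\Sp1$ and $\Sp2$.
\end{prop}

\begin{myproof}
Let $w\in[x,y]$, $z\in X$, $a=d(x,w)$ and $b=d(y,w)$. Since $H(w,w)=X$, we may assume $a,b>0$.
The CAT(0) comparison inequality can be written
\[
  (a+b)\,d(w,z)^2\le b\,\big[d(x,z)^2-a^2\big]+a\,\big[d(y,z)^2-b^2\big].
\]
So one of the two brackets is at least $d(w,z)^2$, which is \eqref{cov}.

The CAT(1) comparison inequality is
\[
  \sin(a+b)\cos d(w,z)\ge\sin b\,\cos d(x,z)+\sin a\,\cos d(y,z).
\]
If $z$ belonged to neither half-space, we would have $\cos d(x,z)>\cos a\cos d(w,z)$ and
$\cos d(y,z)>\cos b\cos d(w,z)$. The right-hand side would then exceed the left-hand side.
\end{myproof}

\subsection{The case $\Sp3$}

\begin{prop}
\label{prop:uc}
In the case $\Sp3$, the covering property holds for the gauges \eqref{gauges}.
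\end{prop}

\begin{myproof}
Let $w$ be an interior point of a geodesic segment from $x$ to $y$, and let $z\in X$. Let $m$ and
$m'$ be the midpoints of the subsegments from $x$ to $w$ and from $w$ to $y$. Suppose that
$d(m,z)$ and $d(m',z)$ are both less than $d(w,z)$. Then $d(\cdot,z)$ attains its maximum over the
subsegment from $m$ to $m'$ at an interior point. That point is a midpoint of two distinct
points of the subsegment, which contradicts \eqref{uc}. By symmetry we may therefore
assume $d(w,z)\le d(m,z)$. We show that $z\in H(x,w)$.

Put $a=d(x,z)$, $b=d(w,z)$ and $\varepsilon=d(x,w)>0$. By \eqref{uc},
$b\le d(m,z)<\max\{a,b\}$, so $b<a$. Applying \eqref{uc} with
$k=\max\{\lceil a\rceil,\lceil1/\varepsilon\rceil\}$ then gives $b\le a-\eta_k$.

If $k=\lceil1/\varepsilon\rceil$, then $g(a)-g(b)\ge\eta_{\lceil1/\varepsilon\rceil}$, because $g$ has slope at least $1$.
Otherwise $k=\lceil a\rceil\ge2$ and $[a-\eta_k,a]\subset(k-2,k]$. On this interval $g$ has slope at least
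$1/\eta_k$, so $g(a)-g(b)\ge1\ge\eta_{\lceil1/\varepsilon\rceil}$.

Finally $u\mapsto\eta_{\lceil1/u\rceil}$ is nondecreasing, so $\varphi(\varepsilon)\le\eta_{\lceil1/\varepsilon\rceil}$. In both cases
$g(b)+\varphi(\varepsilon)\le g(a)$.
\end{myproof}

Conversely, if $\ell=+\infty$, the covering property for any pair of gauges implies uniform
convexity. This follows from \eqref{mid} and the uniform continuity of $g$ on bounded intervals.

\begin{rem}
\label{rem:banach}
Let $R$ be a nonexpansive self-mapping of a closed convex subset of a uniformly convex
Banach space, with $\Fix(R)\ne\emptyset$. By Theorem \ref{appl}, the long form of Algorithm
\ref{alg:exp} with $T_n=(Id+R)/2$ converges in norm to a fixed point. It uses only values of
$R$, norms, convex combinations and the numbers $\eta_k$. No smoothness, Opial condition or
compactness is required.

The limit need not be $P_Fx_0$. On $\R^2$ with the norm $\|\cdot\|_4$, let
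$R(u,v)=\frac{8u+v}{17}(2,1)$. By H\"older's inequality this is a nonexpansive projection onto
$F=\R(2,1)$. The orbit of $x_0=(1,-8)$ stays in the kernel of $R$, so its limit is $0$. But $t=0$
does not minimize $(1-2t)^4+(8+t)^4$. The same obstruction applies to any method which only
takes linear combinations of $x_0$ and of values of $R$ at points already constructed.

We make no convergence claim for Algorithm \ref{alg:cq} or the short form of Algorithm
\ref{alg:exp} when $\varphi\ne g$.
\end{rem}

\subsection{The cases $\Hy1$ to $\Hy4$}

\begin{prop}
\label{prop:coh}
Let $X$ have the covering property. In the cases $\Hy1$--$\Hy4$, the sequence $\seq{T}$ is in the
$\T$-class and $F$ is as stated. The sequence is coherent in the cases $\Hy1$ and $\Hy4$, and
coherent on convergent sequences in the cases $\Hy2$ and $\Hy3$.
\end{prop}

\begin{myproof}
In the first three cases, Remark \ref{rem:mid} gives the $\T$-class property. Let $\seq{z}$ be
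bounded and satisfy \eqref{coh}. Then $d(z_n,z_{n+1})\to0$ and $d(z_n,T_nz_n)\to0$.

$\Hy1$: Fix $i$, and choose $m=m(n)\in[n,n+M_i]$ with $i(m)=i$. Then
\[
  d(z_n,R_iz_n)\le2d(z_n,z_m)+2d(z_m,T_mz_m)\to0 .
\]
If $a$ is the asymptotic center of $\seq{z}$, it follows that $\rho(R_ia)\le\rho(a)$. Hence $R_ia=a$.

$\Hy2$: Suppose $z_n\to z$. Along the indices $n$ with $i(n)=i$ we have $d(z_n,R_iz_n)\to0$. By
continuity $R_iz=z$.

$\Hy3$: The cluster points of $\seq{t}$ include an interval $[0,b]$ with $b>0$. Suppose $z_n\to z$,
and let $t\in[0,b]$. Along a subsequence with $t_n\to t$,
\[
  d(z,S(t)z)\le2d(z,z_n)+d(z_n,S(t_n)z_n)+d(S(t_n)z,S(t)z)\to0 .
\]
So $S(t)z=z$ for $t\in[0,b]$, and then for all $t\ge0$ by the semigroup law. Applied to
constant sequences, this argument also identifies $F$.

$\Hy4$: We use the standard resolvent inequality \cite[Section 2.2]{bacak}, followed by the
triangle inequality. For all $x,z\in X$,
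\begin{align*}
  2\lambda_n\big(f(T_nx)-f(z)\big)&\le d(x,z)^2-d(x,T_nx)^2-d(T_nx,z)^2\\
  &\le2\,d(x,T_nx)\,d(T_nx,z).
\end{align*}
It follows that $\Fix(T_n)$ is the set of minimizers of $f$ and that $T_n$ is in the $\T$-class.
Since $\sum\lambda_n^2=\infty$, \eqref{coh} gives a subsequence along which $d(z_n,T_nz_n)/\lambda_n\to0$.
Along it, $\limsup f(T_nz_n)\le\inf f$. Let $a$ be the asymptotic center of this subsequence of
$\seq{z}$. It is also that of the corresponding points $T_nz_n$.

For a real number $\beta>\inf f$, these points eventually lie in the closed convex set
$L=\{f\le\beta\}$. Since $d(P_La,y)\le d(a,y)$ for all $y\in L$, uniqueness of the asymptotic center
gives $a=P_La\in L$. As $\beta$ was arbitrary, $a$ minimizes $f$.
\end{myproof}

\section{Proof of Theorem \ref{main}}
\label{sec:proof}

In a Hilbert space one argues with the nondecreasing sequence $\|x_n-x_0\|^2$. Here its
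role is taken by $s_n$. We first establish three estimates common to all the algorithms. We
then show that they force convergence as soon as $\seq{s}$ is bounded.

For every algorithm we write
\[
  y_n=T_nx_n,\qquad \sigma_n=s_n+\varphi(d(x_n,y_n)),\qquad \tau_n=d(y_n,x_{n+1}).
\]
We put $J_n=\{0\}$ for Algorithm \ref{alg:cq} and $J_n=\{0,\dots,n\}$ for Algorithm \ref{alg:shr}.

\begin{prop}
\label{prop:est}
Let $\seq{T}$ be a $\T$-class sequence. For each of the algorithms, as long as the iterates
are defined:
\begin{itemize}
\item[$(i)$] $F\subset A(x_n,s_n)$;
\item[$(ii)$] $\varphi(d(x_n,y_n))+\varphi(\tau_n)\le s_{n+1}-s_n$;
\item[$(iii)$] $\varphi\big((d(x_j,x_{n+1})-2\tau_n)^+\big)\le s_{n+1}-s_j$ for all $j\in J_n$.
\end{itemize}
If $F\ne\emptyset$, the algorithm does not stop and $s_n\le g(d(x_0,F))$ for all $n$.
\end{prop}

\begin{myproof}
We have $A(x_0,s_0)=X$, so $(i)$ holds for $n=0$. Adding the defining inequalities gives
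\begin{equation}
  A(x_n,s_n)\cap H(x_n,y_n)\subset A(y_n,\sigma_n).
  \label{step}
\end{equation}

\emph{Algorithms \ref{alg:cq} and \ref{alg:shr}.} Since $F\subset H_n$, an induction gives
$F\subset K_{n+1}\subset A(x_{n+1},s_{n+1})$. This proves $(i)$, and shows that $K_{n+1}\ne\emptyset$ when
$F\ne\emptyset$. For both algorithms, $K_{n+1}$ is contained in the left-hand side of \eqref{step}.
So \eqref{key} gives $\sigma_n+\varphi(\tau_n)\le s_{n+1}$, which is $(ii)$. For $j\in J_n$ we have
$K_{n+1}\subset A(x_j,s_j)$. So \eqref{key} gives $\varphi(d(x_j,x_{n+1}))\le s_{n+1}-s_j$, which implies $(iii)$.

\emph{Algorithm \ref{alg:exp}.} Here $\tau_n=\max_{j\in J_n}\tau_{n,j}$, and $(ii)$ holds with equality.
For $j\in J_n$ we have
\[
  d(x_j,x_{n+1})-2\tau_n\le d(x_j,y_n)-\tau_{n,j}.
\]
By \eqref{tau}, the value of $\varphi$ at the right-hand side is at most
$\sigma_n+\varphi(\tau_{n,j})-s_j\le s_{n+1}-s_j$. This gives $(iii)$.

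Now assume $(i)$ up to the index $n$, and let $j$ be the index chosen at step $n$. By \eqref{step},
$F\subset A(y_n,\sigma_n)$. If $\tau_n=0$, this is $(i)$ for $n+1$. If $\tau_n>0$, then \eqref{tau} is an
equality at $\tau=\tau_n$, by minimality and continuity. That is,
\[
  \sigma_n+\varphi(d(y_n,x_{n+1}))=s_j+\varphi(d(x_j,x_{n+1}))=s_{n+1}.
\]
Consequently both sets
\[
  A(y_n,\sigma_n)\cap H(y_n,x_{n+1})\qquad\mbox{and}\qquad A(x_j,s_j)\cap H(x_j,x_{n+1})
\]
are contained in $A(x_{n+1},s_{n+1})$. Since $x_{n+1}\in[y_n,x_j]$, the covering property puts each
point of $F$ in one of them. This proves $(i)$ for $n+1$.

For all the algorithms, the bound on $s_n$ follows from $(i)$.
\end{myproof}

\begin{prop}
\label{prop:conv}
Assume $(a)$ or $(b)$ of Theorem \ref{main}. If the algorithm does not stop and $\seq{s}$ is
bounded, then $\seq{x}$ converges to a point $\bar x\in F$ which satisfies \eqref{limit}.
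\end{prop}

\begin{myproof}
We use $(i)$--$(iii)$ of Proposition \ref{prop:est}. By $(ii)$, the sequence $\seq{s}$ increases to a
finite limit $s$, and
\[
  \sum_{n\ge0}\big[\varphi(d(x_n,y_n))+\varphi(\tau_n)\big]\le s .
\]
In particular $\tau_n\to0$. Since $\frac12d(x_n,x_{n+1})\le\max\{d(x_n,y_n),\tau_n\}$, the sequence $\seq{x}$
satisfies \eqref{coh}.

\emph{Case $(a)$.} From $(iii)$ with $j=0$ and $\varphi=g$ we get
\[
  \limsup_nd(x_0,x_n)\le g^{-1}(s)<\ell .
\]
So $\seq{x}$ is bounded. By coherence, one of its subsequences has an asymptotic center
$\bar x\in F$. Inequality \eqref{center} for this subsequence, with $x=x_0$, gives
$g(d(x_0,\bar x))\le s$. Now $(i)$ gives
\[
  g(d(x_n,\bar x))\le g(d(x_0,\bar x))-s_n\le s-s_n\to0 .
\]
Hence the whole sequence converges to $\bar x$.

\emph{Case $(b)$.} Let $\varepsilon\in(0,\ell)$, and choose $j$ with $s-s_j<\varphi(\varepsilon)$. For $n\ge j$ we have
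$j\in J_n$, so $(iii)$ gives $d(x_j,x_{n+1})<\varepsilon+2\tau_n$. Thus all but finitely many iterates lie
within $2\varepsilon$ of $x_j$. So $\seq{x}$ is a Cauchy sequence. Its limit $\bar x$ is in $F$, by coherence on
convergent sequences.

In both cases, let $n\to\infty$ in $(iii)$ with $j=0$, and in $(i)$. We obtain
\[
  \varphi(d(x_0,\bar x))\le s\qquad\mbox{and}\qquad g(d(\bar x,z))+s\le g(d(x_0,z))\quad\mbox{for all }z\in F.
\]
Together these give \eqref{limit}.
\end{myproof}

We can now conclude. If $F\ne\emptyset$, Proposition \ref{prop:est} shows that Proposition
\ref{prop:conv} applies, which gives the convergence and \eqref{limit}. When $\varphi=g$,
\eqref{limit} implies $d(x_0,\bar x)<d(x_0,z)$ for every $z\in F\setminus\{\bar x\}$, so $\bar x=P_Fx_0$. If
$F=\emptyset$ and the algorithm does not stop, Proposition \ref{prop:conv} shows that the
nondecreasing sequence $\seq{s}$ is unbounded. This proves Theorem \ref{main}.\hfill$\Box$

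\end{document}
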